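# A Short Proof of the Feasibility and Performance Guarantees for Uncertainty Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordiano, Jafarian, and De Schutter bound the optimal value of a chance-constrained program from both sides, using two problems built on a partition of the uncertainty domain. Their proof passes through a uniform concentration bound for the cost, obtained by covering the decision set. This note proves their theorem with no such bound and no covering. It follows a single random number, the least sample-average cost over the true feasible set, and controls it by computing an expected volume. Hoeffding's inequality is the only concentration result used. The assumptions and the interval are unchanged, and the confidence improves from $1-3\beta$ to $1-2\beta$.

## I. Introduction

A chance-constrained program asks for a decision of least expected cost among those that are safe with a prescribed probability. When the distribution is known only through samples, both the cost and the constraint have to be estimated. Sample-average approximation [2], [3] and the scenario approach [4] do so at the price of an optimization problem that grows with the dataset.

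Cordiano, Jafarian, and De Schutter [1] instead divide the uncertainty domain into $K$ cells and use the samples to weight them. This gives a tightened problem and a relaxed problem, with sizes governed by $K$. Their main result [1, Theorem 2] states that, with high confidence and up to an explicit margin, the true optimal value lies between the values of these two problems.

The proof in [1] is the only one we know. As is customary for sample averages (see, e.g., [5]), it first shows that the estimated cost is accurate at every decision simultaneously. Guigues, Juditsky, and Nemirovski [6] showed that optimal values can be bounded without this step. Their argument needs convexity, which is unavailable here. The present note removes the step in the setting of [1], and makes three contributions.

*1) One number in place of a uniform bound:* We compare all three optimal values with the least sample-average cost over the true feasible set. That set is unknown, but it does not depend on the data, and none of its points has expected cost below the true optimum.

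*2) A volume in place of a covering:* If one feasible decision looks much too cheap, then so do all nearby feasible decisions. Hoeffding's inequality makes this unlikely at each fixed location, and integrating over locations finishes the argument. The device itself is classical. Salem and Zygmund [7] used the persistence of large values to bound random trigonometric polynomials, and Blanchard and Fleuret [8] used expected volumes as a continuous union bound.

*3) A stronger conclusion:* The same interval holds with confidence $1-2\beta$. At the original confidence $1-3\beta$, the sampling margin at its lower end can be made independent of the number of decision variables.

Sections II and III recall the setting. Section IV proves the guarantees, with two lemmas proved in the Appendix. Section V compares the argument with that of [1], Section VI evaluates the margins on an example, and Section VII concludes.

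## II. Preliminaries and problem formulation

### A. Mathematical notation

We write $\mathbb B(x,r)$ for the open Euclidean ball in $\mathbb R^n$ with center $x$ and radius $r$. Lebesgue measure is denoted by $\operatorname{vol}$ and is scaled so that $\operatorname{vol}\mathbb B(x,r)=r^n$. Inequalities between vectors are componentwise.

Optimal values are infima, with $\inf\emptyset=+\infty$, so minimizers need not exist. A statement holds with probability at least $p$ if it is true on a measurable event of probability at least $p$.

### B. Problem formulation

Let $\mathcal X\subset\mathbb R^n$, and let $\theta$ have Borel distribution $\mathbb P$ on $\Theta\subseteq\mathcal D\subset\mathbb R^{n_\theta}$. The cost $J\ge0$ and the constraint functions $g_1,\dots,g_Z$ are measurable on $\mathcal X\times\mathcal D$, and each $g_h$ may be vector-valued. The safe set of a decision $x$ is

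$$S_x:=\{\theta\in\mathcal D:\ g_h(x,\theta)\le0\text{ for some }h\}.$$

With $\bar J(x):=\mathbb E[J(x,\theta)]$ and a risk level $\varepsilon\in(0,1)$, the problem of interest is

$$\mathrm{CP}_\varepsilon:\qquad \inf_{x\in\mathcal X}\ \bar J(x)\quad\text{s.t.}\quad \mathbb P(S_x)\ge1-\varepsilon .$$

For any problem $\mathrm Q$, we denote its feasible set by $\mathcal F_{\mathrm Q}$ and its optimal value by $J^\star_{\mathrm Q}$.

## III. Uncertainty partitioning

The construction below and Assumptions 1–4 are those of [1].

### A. Partitioning scheme

**Assumption 1.** The samples $\theta^{(1)},\dots,\theta^{(N)}$ are independent, each with law $\mathbb P$. Their joint law is written $\mathbb P^N$.

**Assumption 2.** The set $\mathcal D$ is the union of fixed non-empty measurable cells $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$, whose pairwise intersections have probability zero.

Almost surely, every sample lies in exactly one cell, and we work on this event throughout. Let $j(i)$ be the index of the cell containing $\theta^{(i)}$. Let $\hat{\mathbb P}(U)$ be the fraction of samples in a set $U$, and put $\hat p^{(j)}:=\hat{\mathbb P}(\mathcal D^{(j)})$.

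Each cell has a representative $\hat\theta^{(j)}\in\mathcal D$, which may depend on the data in any way. The approximate cost is

$$\hat J(x):=\sum_{j=1}^K\hat p^{(j)}J(x,\hat\theta^{(j)})=\frac1N\sum_{i=1}^N J(x,\hat\theta^{(j(i))}).\tag{1}$$

The relaxation uses functions $\gamma_h^{(j)}\ge0$ such that, for all $h$ and $j$,

$$g_h(x,\hat\theta^{(j)})-g_h(x,\theta)\le\gamma_h^{(j)}(x,\hat\theta^{(j)})\qquad\forall x\in\mathcal X,\ \forall\theta\in\mathcal D^{(j)}.\tag{2}$$

Each decision $x$ determines two unions of cells:

- $A_x$ is the union of the cells on which some single $g_h(x,\cdot)$ is everywhere non-positive.
- $B_x$ is the union of the cells $\mathcal D^{(j)}$ for which no $h$ satisfies $g_h(x,\hat\theta^{(j)})\le\gamma_h^{(j)}(x,\hat\theta^{(j)})$.

The weighted sums of indicators that form the constraints in [1] are exactly $\hat{\mathbb P}(A_x)$ and $1-\hat{\mathbb P}(B_x)$. At risk level $\rho$, the partition-based problem and the relaxed problem are therefore

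$$\mathrm{PP}_\rho:\qquad\inf_{x\in\mathcal X}\ \hat J(x)\quad\text{s.t.}\quad\hat{\mathbb P}(A_x)\ge1-\rho,$$

$$\mathrm{RP}_\rho:\qquad\inf_{x\in\mathcal X}\ \hat J(x)\quad\text{s.t.}\quad\hat{\mathbb P}(B_x)\le\rho .$$

### B. Probabilistic error

**Assumption 3.** The parameters $\delta\in(0,\varepsilon]$ and $\beta\in(0,1]$ satisfy

$$N\ge\frac{K\log2+\log(1/\beta)}{2\delta^2}.$$

We use Hoeffding's inequality [9, Theorem 2] in the following form. If a fixed measurable function $f$ takes values in an interval of length $b\ge0$, then for every $\alpha\in(0,1]$,

$$\mathbb P^N\left(\frac1N\sum_{i=1}^Nf(\theta^{(i)})>\mathbb E[f(\theta)]+b\sqrt{\frac{\log(1/\alpha)}{2N}}\right)\le\alpha.\tag{3}$$

**Lemma 1.** Under Assumptions 1–3, with probability at least $1-\beta$, every union of cells $U$ satisfies $\hat{\mathbb P}(U)\le\mathbb P(U)+\delta$.

The proof is in Appendix A.

## IV. Feasibility and performance analysis

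### A. Probabilistic feasibility

The first result contains both Theorem 1 and Lemma 2 of [1].

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\beta$,

$$\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}\subseteq\mathcal F_{\mathrm{CP}_\varepsilon}\subseteq\mathcal F_{\mathrm{RP}_{\varepsilon+\delta}}.\tag{4}$$

*Proof.* By definition, $A_x\subseteq S_x$. Also $B_x\cap S_x=\emptyset$: if $g_h(x,\theta)\le0$ at some $\theta\in\mathcal D^{(j)}$, then (2) gives $g_h(x,\hat\theta^{(j)})\le\gamma_h^{(j)}(x,\hat\theta^{(j)})$. On the event of Lemma 1, it follows that

$$x\in\mathcal F_{\mathrm{PP}_{\varepsilon-\delta}}\ \Longrightarrow\ \mathbb P(S_x)\ge\mathbb P(A_x)\ge\hat{\mathbb P}(A_x)-\delta\ge1-\varepsilon,$$

$$x\in\mathcal F_{\mathrm{CP}_\varepsilon}\ \Longrightarrow\ \hat{\mathbb P}(B_x)\le\mathbb P(B_x)+\delta\le\varepsilon+\delta.\qquad\blacksquare$$

### B. Probabilistic performance bounds

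**Assumption 4.** On $\mathcal X\times\mathcal D$, the cost $J$ is $L_\theta$-Lipschitz in $\theta$ for the $q$-norm and $L_x$-Lipschitz in $x$ for the Euclidean norm, where $L_\theta,L_x>0$.

As in [1], let $D<\infty$ be the $q$-norm diameter of $\mathcal D$, let $R<\infty$ be the Euclidean diameter of $\mathcal X$, and fix $r\in(0,R]$. The margin is $c:=c_1+c_2+c_3$, where

$$c_1:=L_\theta D\sqrt{\frac{\log(1/\beta)+n\log(3R/r)}{2N}},\qquad c_2:=2L_xr,$$

$$c_3:=\frac{L_\theta}{N}\sum_{i=1}^N\|\hat\theta^{(j(i))}-\theta^{(i)}\|_q .$$

The link between the three problems is the least sample-average cost over the true feasible set:

$$V:=\inf_{x\in\mathcal F_{\mathrm{CP}_\varepsilon}}J_N(x),\qquad\text{where}\quad J_N(x):=\frac1N\sum_{i=1}^NJ(x,\theta^{(i)}).$$

This number appears only in the analysis and never has to be computed.

**Lemma 2.** Let Assumptions 1 and 4 hold, let $\beta\in(0,1]$, and suppose $\mathcal F_{\mathrm{CP}_\varepsilon}\ne\emptyset$. With probability at least $1-\beta$,

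$$|V-J^\star_{\mathrm{CP}_\varepsilon}|\le c_1+c_2.\tag{5}$$

The proof is in Appendix B. The main result follows; it is [1, Theorem 2] with $2\beta$ in place of $3\beta$.

**Theorem 2.** Under Assumptions 1–4, with probability at least $1-2\beta$,

$$J^\star_{\mathrm{RP}_{\varepsilon+\delta}}-c\ \le\ J^\star_{\mathrm{CP}_\varepsilon}\ \le\ J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+c.\tag{6}$$

*Proof.* If $\mathcal F_{\mathrm{CP}_\varepsilon}=\emptyset$, then (4) forces $J^\star_{\mathrm{PP}_{\varepsilon-\delta}}=J^\star_{\mathrm{CP}_\varepsilon}=+\infty$, so Theorem 1 suffices.

Otherwise, (4) and (5) hold together with probability at least $1-2\beta$. By (1) and Assumption 4, $|\hat J(x)-J_N(x)|\le c_3$ for every $x$. Taking infima over the nested sets in (4) gives

$$J^\star_{\mathrm{RP}_{\varepsilon+\delta}}-c_3\ \le\ V\ \le\ J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+c_3.\tag{7}$$

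Combining (7) with (5) proves (6). $\blacksquare$

## V. Discussion on the results

### A. Comparison with the original proof

The proof in [1] controls $\sup_{x\in\mathcal X}|\bar J(x)-J_N(x)|$. It covers $\mathcal X$ with balls, splits the deviation on each ball into three terms, applies McDiarmid's inequality at the centers, takes a union bound, and imports an estimate of the covering number.

Lemma 2 replaces this whole chain with one integral. Because $J_N$ is compared with the constant $J^\star_{\mathrm{CP}_\varepsilon}$ and not with the function $\bar J$, Lipschitz continuity in $x$ is used once instead of twice. This saving leaves room for both tails of $V$ within a single $\beta$.

The remaining steps shorten known arguments. Lemma 1 is the usual union bound behind the Bretagnolle–Huber–Carol inequality [10, Section A.6]. Stating it for unions of cells avoids the passage to the $\ell_1$ distance and back through Scheffé's identity. The inclusions (4) and the estimate by $c_3$ are ideas of [1]. Here the two conditional-probability calculations behind (4) reduce to $A_x\subseteq S_x\subseteq\mathcal D\setminus B_x$.

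Lemma 2 does not estimate the expected cost of every decision, as the uniform bound does, but the theorem requires no such estimate. The Hausdorff-distance results in [1, Section IV-C] play no part in either theorem and are not treated here.

### B. A dimension-free lower margin

One tail of $V$ depends on a single decision, as in the convex case [6]. Put

$$c_0:=L_\theta D\sqrt{\frac{\log(1/\beta)}{2N}}.$$

Suppose $\mathrm{CP}_\varepsilon$ is feasible, and let $\eta>0$. Applying (3) at a fixed $\eta$-optimal feasible point gives $\mathbb P^N(V>J^\star_{\mathrm{CP}_\varepsilon}+c_0+\eta)\le\beta$. Let $\eta\downarrow0$ and combine the result with (5) and (7). With probability at least $1-3\beta$,

$$J^\star_{\mathrm{RP}_{\varepsilon+\delta}}-c_0-c_3\ \le\ J^\star_{\mathrm{CP}_\varepsilon}\ \le\ J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+c.\tag{8}$$

The infeasible case follows from Theorem 1 as before. The lower margin in (8) involves none of $n$, $R$, $r$, and $L_x$.

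## VI. Numerical example

The control example in [1, Section VI] has $n=5$, $R=1.4\sqrt5$, $q=1$, and $D=4.5$. Its reported Lipschitz constants are $L_\theta=34.64$ and $L_x=79.69$. For $K=20$, $\delta=0.05$, and $\beta=10^{-4}$, Assumption 3 holds with $N=4615$.

Choosing $r=0.002$ gives $c_1+c_2\approx11.96$, whereas $c_0\approx4.92$. Thus (8) raises the certified lower bound by about $7$, with the same data and confidence.

## VII. Conclusions

The performance theorem of [1] follows from Hoeffding's inequality, summed over unions of cells for the constraint and integrated over a ball for the cost. No uniform approximation of the expected cost is needed, and the shorter argument gives a higher confidence level under the same assumptions.

## Appendix

### A. Proof of Lemma 1

For each union of cells $U$, apply (3) with $f=\mathbf 1_U$, $b=1$, and $\alpha=2^{-K}\beta$. By Assumption 3, the square root in (3) is at most $\delta$. There are at most $2^K$ such unions, so the failure probabilities sum to at most $\beta$. $\blacksquare$

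### B. Proof of Lemma 2

Write $\mathcal F:=\mathcal F_{\mathrm{CP}_\varepsilon}$ and $v:=J^\star_{\mathrm{CP}_\varepsilon}$. Neither depends on the samples. Put $\alpha:=\beta\,(r/(3R))^n$. For each fixed $z\in\mathcal X$, inequality (3) with $f=\pm J(z,\cdot)$ and $b=L_\theta D$ gives

$$\mathbb P^N\big(J_N(z)>\bar J(z)+c_1\big)\le\alpha,\qquad\mathbb P^N\big(J_N(z)<\bar J(z)-c_1\big)\le\alpha.\tag{9}$$

*Upper tail.* Fix $x_0\in\mathcal F$ with $\bar J(x_0)\le v+c_2$. Since $V\le J_N(x_0)$, (9) gives

$$\mathbb P^N(V>v+c_1+c_2)\le\alpha.$$

*Lower tail.* Surround each feasible decision that looks too cheap with a ball:

$$W:=\bigcup\big\{\mathbb B(x,r):\ x\in\mathcal F,\ J_N(x)<v-c_1-c_2\big\}\ \subseteq\ \mathbb B(x_0,R+r).$$

We claim that $\mathbb P^N(y\in W)\le\alpha$ for each fixed $y\in\mathbb R^n$. If $\mathbb B(y,r)$ misses $\mathcal F$, then $y$ is never in $W$. Otherwise fix $z\in\mathcal F\cap\mathbb B(y,r)$, independently of the samples. When $y\in W$, one of the centers $x$ defining $W$ lies within $2r$ of $z$, so

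$$J_N(z)\le J_N(x)+2L_xr<v-c_1\le\bar J(z)-c_1.$$

The claim now follows from (9).

Since $J$ is continuous in $\theta$, the condition $y\in W$ defines an open subset of $\Theta^N\times\mathbb R^n$, so Tonelli's theorem applies. If $V<v-c_1-c_2$, then $W$ contains a ball of volume $r^n$. Hence

$$r^n\,\mathbb P^N(V<v-c_1-c_2)\le\mathbb E[\operatorname{vol}W]=\int_{\mathbb B(x_0,R+r)}\mathbb P^N(y\in W)\,d\operatorname{vol}(y)\le\alpha\,(R+r)^n.$$

Because $r\le R$, the two tails have total probability at most

$$\alpha+\alpha\Big(\frac{R+r}{r}\Big)^n=\beta\,\frac{r^n+(R+r)^n}{(3R)^n}\le\beta\,\frac{1+2^n}{3^n}\le\beta.\qquad\blacksquare$$
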